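# Sharp Exponents for the Cost of Saturation in Logistic Apple Tasting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how logarithmic regret in logistic contextual apple tasting depends on the size of the logits. Suppose that contexts lie in the unit ball of $\mathbb R^d$, the parameter has norm at most $S$, and the logits are bounded by $C\le S$, with both bounds known. Let a false alarm cost $c_0$ and a miss cost $c_1$. If $d\ge 17C^3$, $C\ge|\log(c_0/c_1)|+3$, and the margin $\Delta$ is below a cost-dependent constant, the optimal coefficient of $\log T$ is

$$d\left(\frac{c_0c_1}{(c_0+c_1)\Delta}+\min\left\{c_0e^{C},\ \sqrt{c_0c_1}\,e^{S/2}\right\}\right)$$

up to factors polynomial in $C$ and $\log(S/\Delta)$. The factor $e^{2C}$ in the existing analysis therefore improves to $e^C$ under a logit bound and to $e^{S/2}$ under a norm bound, and neither exponent can be lowered. Under a norm bound, with fixed costs and margin, we also find the exact exponent when $d$ is proportional to $S$. The lower bounds use a fixed list of contexts, while the upper bounds allow adaptive contexts. The same argument lowers the worst-case exponential factor in the second-order regret of logistic bandits from $e^S$ to the optimal $e^{S/2}$.

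## 1 Introduction

In sequential decisions with one-sided feedback, a learner can confirm that an item should be rejected only by accepting it. Apple tasting [Helmbold et al., 2000] is the simplest such problem: a binary label is revealed after Accept and stays hidden after Reject.

Anonymous [2026] studies the contextual version and gives two algorithms. LogCB-AT has regret of order $\sqrt T$. Under a logistic model, LogCBPSide-AT has regret of order $d^2\log^2T/\Delta$ when label probabilities stay $\Delta$ away from the decision threshold. The proof of the second bound carries a factor $\kappa^2$, where $\kappa=(1+e^C)^2e^{-C}\asymp e^C$ and $C$ bounds the logits. This factor matters in both applications that motivate that work.

**LLM cascading** On an easy query, a large model almost never overturns the answer of a small one. A representation that recognizes such queries gives them very negative logits, which makes $\kappa$ large.

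**Digital healthcare** Most readings from a wearable device carry tiny risk, and a missed illness costs far more than a needless visit. Here saturation interacts with very unequal costs.

In this paper, we ask how much of the exponential factor every learner must pay.

First, we prove a lower bound. It shows that $e^C$ is unavoidable in high dimension when only the logits are bounded. Under the usual normalization $\|\theta^\star\|\le S$, the logits can reach $-S$, but the construction gives only $e^{S/2}$. To hide one positive context among $N$ negative ones, a parameter must push all of them down by $\log N$ and lift one back up. Each of these two steps uses $\log N$ of its norm.

Second, we show that this accounting is exact, even for adaptively chosen contexts. A likelihood-ratio rule, LogLR-AT, pays only $e^{S/2}$ up to polynomial factors. Contexts with logits far below $-S/2$ have almost no Fisher information, yet accepting them still refutes the parameters that would call for further exploration. The proof rests on a new inequality for ordered sequences of contexts and parameters. A localized form of it gives the exact exponent when $d$ is proportional to $S$.

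## 2 Problem Setting and Preliminaries

In round $t\le T$, the learner sees $x_t\in\mathbb R^d$ and chooses Accept or Reject. The label $y_t$ is Bernoulli with mean $\sigma(x_t^\top\theta^\star)$, where $\sigma(z)=1/(1+e^{-z})$, and it is observed only after Accept. The context may depend on $\theta^\star$ and on the past.

In the loss notation of Anonymous [2026], a false alarm costs $c_0=\ell_{10}>0$ and a miss costs $c_1=\ell_{01}-\ell_{11}>0$. Define

$$\alpha=\frac{c_0}{c_0+c_1},\qquad b=\log\frac{c_0}{c_1},\qquad \nu=\alpha(1-\alpha),\qquad \bar c=\frac{c_0c_1}{c_0+c_1}.$$

The flip point is $\alpha=\sigma(b)$. Accept is optimal when $x_t^\top\theta^\star>b$, and the wrong action has expected regret $(c_0+c_1)|\sigma(x_t^\top\theta^\star)-\alpha|$.

**Assumption 1 (Boundedness and margin).** *We have $\|\theta^\star\|_2\le S$, and in every round*

$$\|x_t\|_2\le1,\qquad |x_t^\top\theta^\star|\le C,\qquad |\sigma(x_t^\top\theta^\star)-\alpha|\ge\Delta .$$

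For apple tasting, we always take $d\ge2$, $T\ge2$, $|b|+3\le C\le S$ and $0<\Delta\le\nu/2$. The case $C=S$ is a norm bound alone. The case $S\ge3C$ behaves like a logit bound alone, since $S$ then enters our results only through a logarithm.

Let $R_T^\star$ be the minimax expected regret under Assumption 1, over randomized learners that know the costs and $d,S,C,\Delta,T$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

For $u$ uniform on the unit sphere of $\mathbb R^k$, let $\Lambda_k(h)=1/\mathbb E\,e^{-h(1-u_1)}$. Our rates are expressed through

$$\Pi=\min\left\{c_0e^C,\ \sqrt{c_0c_1}\,e^{S/2}\right\},\qquad \Lambda=\Lambda_{d+1}\!\left(\frac{S+b}{2}\right).$$

We also write $G=C+\log(S/\Delta)$ and $D=\min\{d,2S\}$.

## 3 Related work

Bartók and Szepesvári [2012] introduced confidence-bound methods for partial monitoring with side information. Anonymous [2026] specializes them to logistic apple tasting and proves the margin-dependent bound that we sharpen. Balagopalan et al. [2026] extend the regression-oracle approach to general contextual partial monitoring, with rates $\sqrt T$ and $T^{2/3}$.

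The best-known tools for reducing the dependence on $\kappa$ come from logistic bandits. Faury et al. [2020] moved $\kappa$ to an additive term of order $\kappa d^2$. Abeille et al. [2021] sharpened the leading term and showed that the additive term is smaller for benign arm sets. Lee et al. [2024] removed polynomial factors in $S$ using likelihood-ratio confidence sets, and our algorithm uses sets of that kind. For general arm sets, the additive terms in these works can be of order $e^S$.

On the negative side, Dong et al. [2019] built hard logistic bandits from nearly orthogonal vectors with a common offset. Jun et al. [2021] used this geometry to show that pure exploration can require nearly $\kappa$ samples. Bakhtiari et al. [2026] showed that the eluder dimension of the logistic class can be exponential in $S$. Our lower bound uses the same basic geometry. We optimize its use of the norm, control the total information between contexts in every dimension, and obtain the factor $d\log T$ and the dependence on the costs. To our knowledge, the upper bound $e^{S/2}$ and the exact exponent for $d$ proportional to $S$ are new.

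Foster et al. [2021] relate logarithmic regret to the star number for stochastic contexts and to the eluder dimension for adversarial ones. Our hard instance is a star, and our overlap constant is a one-sided relative of the eluder dimension. The factor $1/2$ reflects the fact that deleting the diagonal of a matrix can nearly double its norm [Bhatia et al., 1989]. The change of variables in Appendix B.2 is due to Minty [1962].

## 4 Lower bound: hiding one positive context

Let $u_1,\dots,u_N$ be unit vectors in $\mathbb R^{d-1}$ and let $u_0=0$. For a depth $L\in\mathbb R$ and a height $h>0$, define

$$x_j=\frac{\big(\sqrt{|L|},\ \sqrt h\,u_j\big)}{\sqrt{|L|+h}},\qquad \theta_i=\sqrt{|L|+h}\,\big(-\operatorname{sgn}(L)\sqrt{|L|},\ \sqrt h\,u_i\big) \tag{1}$$

for $1\le j\le N$ and $0\le i\le N$. Then

$$\|x_j\|=1,\qquad \|\theta_i\|\le|L|+h,\qquad x_j^\top\theta_i=-L+h\,u_i^\top u_j .$$

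We take $h=L+b+1$ and spread the $u_j$ apart. Under $\theta_0$, every context should be rejected. Under $\theta_i$, only $x_i$ should be accepted, and the other contexts reveal little about this change. The learner must therefore pay for each of the $N$ alternatives.

**Theorem 1 (Regret lower bound).** *There is an absolute constant $c>0$ with the following property. Let $N\le T$ be a positive integer, and suppose that either*

*(a) $d\ge17C^3$ and $N\le\lceil c\,dC^{-3}\,\Pi/c_1\rceil$, or*

*(b) $C=S$ and $N\le\lceil c\,dS^{-3}\Lambda\rceil$.*

*Then*

$$R_T^\star\ge\frac{c_1N}{96\,C}\log\left(1+\frac{\alpha T}{N^2}\right).$$

*Separately, for every $d\ge2$ and $T\ge d$,*

$$R_T^\star\ge\frac{\bar c\,(d-1)}{48\,\Delta}\log\left(1+\frac{\Delta^2T}{\nu d^2}\right).$$

*Both bounds hold with contexts that cycle through a fixed list known to the learner.*

The proof is in Appendix A. In the instances for the first bound, every logit is at distance at least one from the threshold. The exponential cost is therefore unrelated to a small margin.

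## 5 Likelihood ratio-based algorithm: LogLR-AT

We now show that the exponents in Theorem 1 are attained. LogLR-AT follows the rule of LogCBPSide-AT and accepts whenever it is unsure. It uses a different confidence set, and it records only the uncertain rounds.

Let $A(z)=\log(1+e^z)$. Given recorded pairs $(x_j,y_j)_{j\le n}$, define

$$\mathcal L_n(\theta)=\sum_{j\le n}\big[A(x_j^\top\theta)-y_jx_j^\top\theta\big],\qquad \beta_n=1+\log T+(d+2)\log(1+Sn),$$

$$\mathcal K_n=\{\theta:\|\theta\|\le S,\ |x_j^\top\theta|\le C\text{ for all }j\le n\},$$

$$\Theta_n=\Big\{\theta\in\mathcal K_n:\ \mathcal L_n(\theta)\le\min_{\mathcal K_n}\mathcal L_n+2\beta_n\Big\}.$$

**Algorithm 1 LogLR-AT**

Input: $S,C,b,T$. Set $n=0$. In each round, observe the context $x$.

1. If $x^\top\theta<b$ for all $\theta\in\Theta_n$, play Reject.
2. If $x^\top\theta>b$ for all $\theta\in\Theta_n$, play Accept.
3. Otherwise play Accept, record $x$ and its label, and increase $n$ by one.

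The algorithm is deterministic, solves only convex programs, and does not use $\Delta$.

By convexity, the $i$-th recorded context has a *witness* $\theta_i\in\Theta_{i-1}$ with $x_i^\top\theta_i=b$. The witness must also fit the labels of the earlier recorded contexts. The next definition measures how long this can continue when nearly all labels are zero.

For $S\ge1$ and $|b|\le S$, the *overlap constant* $M_b$ is the least number such that

$$\sum_{1\le j\le i\le m}\sigma(x_j^\top\theta_i)\ \ge\ \frac{m^2}{M_b} \tag{2}$$

for every finite sequence in $\mathbb R^d$ with $\|x_i\|\le1$, $\|\theta_i\|\le S$ and $x_i^\top\theta_i=b$.

**Theorem 2 (Overlap bounds).** *For all $S\ge1$ and $|b|\le S$,*

$$M_b\le144\,S^2e^{(S-b)/2}\qquad\text{and}\qquad M_b\le560\,S^2\,e^{2\sqrt{D\log(40S)}}\,\frac{\Lambda}{\sigma(b)} .$$

The difficulty is that (2) includes only pairs with $j\le i$, so contexts and witnesses cannot be exchanged by symmetry. The proof, in Appendix B, pairs each witness with the context at a random earlier time and chooses the law of the lag by Fourier analysis.

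**Theorem 3 (LogLR-AT regret bound).** *Under Assumption 1, the expected regret of LogLR-AT is*

$$O\left(dG\left(\frac{\bar c}{\Delta}+C^2c_0\min\{e^C,M_b\}\right)\big(\log T+dG+d\log d\big)\right).$$

Appendix C proves this theorem and the two corollaries below. Let $\underline K$ and $\overline K$ be the lower and upper limits of $R_T^\star/\log T$ as $T\to\infty$.

**Corollary 1 (Coefficient of $\log T$).** *If $d\ge17C^3$, then*

$$\underline K=\Omega\left(d\Big(\frac{\bar c}{\Delta}+C^{-4}\Pi\Big)\right),\qquad \overline K=O\left(dG\Big(\frac{\bar c}{\Delta}+C^{4}\Pi\Big)\right).$$

*If $C=S$, then for every $d\ge2$,*

$$\underline K=\Omega\left(d\Big(\frac{\bar c}{\Delta}+S^{-4}c_1\Lambda\Big)\right),\qquad \overline K=O\left(dG\Big(\frac{\bar c}{\Delta}+S^4e^{2\sqrt{D\log(40S)}}(c_0+c_1)\Lambda\Big)\right).$$

**Corollary 2 (Exponents under a norm bound).** *Fix the costs and $\Delta$, and let $C=S\to\infty$.*

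*(a) If $d$ is fixed, then $\underline K$ and $\overline K$ are both $S^{d/2+O(1)}$.*

*(b) If $d/S\to\rho\in(0,\infty]$, $\log d=o(S)$ and $(\log T)/S\to\xi\in(0,\infty)$, then*

$$\frac{\log R_T^\star}{S}\to\min\left\{\frac\xi2,\ E(\rho)\right\},\qquad E(\rho)=\frac12\min_{0\le r<1}\big\{1-r-\rho\log(1-r^2)\big\},$$

*where $E(\infty)=1/2$.*

**Remark.** The minimizer is $r=\sqrt{1+\rho^2}-\rho$. For example, $d=S$ gives $E(1)\approx0.387$.

**Comparison with LogCBPSide-AT and LogCB-AT** Consider Corollary 2(b) with $\rho=\infty$, and ignore factors $e^{o(S)}$. The logarithmic guarantee of LogCBPSide-AT falls below $\sqrt T$ only after $T=e^{4S}$. An additive term of order $\kappa$ would move this point to $e^{2S}$. The true crossover is $T=e^S$. Before it, no learner improves on LogCB-AT with an exponential-weights oracle, even with a constant margin. After it, LogLR-AT is optimal.

## 6 Application: logistic bandits

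In a logistic bandit, the learner picks $x_t$ from a compact subset $\mathcal X_t$ of the unit ball, which may be chosen adaptively. It receives a Bernoulli reward with mean $\sigma(x_t^\top\theta^\star)$. Let $z_t^\star=\max_{x\in\mathcal X_t}x^\top\theta^\star$. The regret is $\sum_t[\sigma(z_t^\star)-\sigma(x_t^\top\theta^\star)]$, and no margin is assumed.

**Theorem 4 (Second-order term for logistic bandits).** *Let $\|\theta^\star\|\le S$, where $S\ge3$ is known.*

*(a) Set $C=S$, record every round, and play an arm maximizing $\max_{\theta\in\Theta_{t-1}}x^\top\theta$. With probability at least $1-1/T$, the regret is*

$$O\left(d\log(ST)\sqrt{\textstyle\sum_{t}\dot\sigma(z_t^\star)}\ +\ S^4d^2e^{S/2}\log^2(ST)\right).$$

*(b) If $d\ge S^2+2$ and $T\le e^{S/2}/(1440S)$, there is a fixed arm set on which every learner has expected regret at least $T/9$ for some $\theta^\star$.*

The leading term in (a) has the same form as in Lee et al. [2024], while the worst-case exponential factor falls from $e^S$ to $e^{S/2}$. Part (b) rules out any bound $\operatorname{poly}(d,S,\log T)(\sqrt T+e^{qS})$ with $q<1/2$. The proof is in Appendix D.

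## 7 Conclusion

In high dimension, logarithmic regret in logistic apple tasting costs $e^{\min\{C,S/2\}}$ for fixed error costs, up to polynomial factors. Under a norm bound, the exponent decreases to $E(\rho)S$ when $d\approx\rho S$.

Several finer questions remain open. We have not matched the polynomial factors in $C$, the subexponential factor in intermediate dimensions, or the part of Theorem 3 that does not grow with $T$. We have also not determined the exponent when $C<S$ and $d<17C^3$.

# Appendix

Write $\mathrm{kl}(z,z')=A(z')-A(z)-\sigma(z)(z'-z)$ for the KL divergence between Bernoulli laws with logits $z$ and $z'$. We use three elementary facts:

- $\log\sigma$ and $\log\dot\sigma$ are 1-Lipschitz.
- $e^{-|z|}/4\le\dot\sigma(z)\le1/4$.
- For $z\le z'$,

$$\sigma(z')-\sigma(z)\le\sigma(z')\big(1-\sigma(z)\big)=\sigma(z')\frac{\dot\sigma(z)}{\sigma(z)} . \tag{3}$$

The first fact also gives, for $0\le z'-z\le1$,

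$$\sigma(z')-\sigma(z)\le e\min\{\dot\sigma(z),\dot\sigma(z')\}(z'-z)\le e\sqrt{\dot\sigma(z)\dot\sigma(z')}\,(z'-z). \tag{4}$$

## A Lower Bound Analysis

### A.1 Spherical codes

**Lemma 1.** *The function $\Lambda_k$ is nondecreasing, and $e^{h-h^2/(2k)}\le\Lambda_k(h)\le e^h$ for $h\ge0$. For $h\ge1$, we have $\Lambda_{k+2}(h)\le eh\,\Lambda_k(h)$. A uniform unit vector in $\mathbb R^k$ satisfies $\mathbb P(u_1<-r)\le e^{-kr^2/2}$ for $r>0$.*

*Proof.* Monotonicity follows from $u_1\le1$. The moments of $u_1$ give

$$F_k(h):=\mathbb Ee^{hu_1}=\sum_{m\ge0}\frac{(h^2/2)^m}{m!\ k(k+2)\cdots(k+2m-2)} .$$

Thus $1\le F_k(h)\le e^{h^2/(2k)}$. This gives the bounds on $\Lambda_k=e^h/F_k$ and, by Chernoff's method, the tail bound.

The series also gives $F_k'=(h/k)F_{k+2}$. Since $\log F_k$ is convex, for $h\ge1$,

$$\frac{hF_{k+2}(h)}{F_k(h)}\ge\frac{F_{k+2}(1)}{F_k(1)}\ge\frac1e .\qquad\square$$

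**Lemma 2.** *Let $k\ge1$ and $h\ge2$. There are $N_0$ unit vectors in $\mathbb R^k$, with $\Lambda_k(h)/120\le N_0\le e^h$, such that*

$$\sum_{i\ne j}e^{-h(1-u_i^\top u_j)}\le e^{-2}\quad\text{for every }j. \tag{5}$$

*If $k\ge2h^3$, they can also be chosen with $u_i^\top u_j\ge-1/h$ for all $i,j$.*

*Proof.* If $\Lambda_k(h)<120$, take one vector. Otherwise let $N_0=\lfloor\Lambda_k(h)/60\rfloor$ and draw $2N_0$ independent uniform unit vectors.

Let $\psi(r)=e^{-h(1-r)}$. When $k\ge2h^3$, add $\mathbf 1\{r<-1/h\}$ to $\psi$. By Lemma 1, this indicator has mean at most $e^{-h}\le1/\Lambda_k(h)$. In both cases, each sum $\sum_{i\ne j}\psi(u_i^\top u_j)$ has mean at most $4N_0/\Lambda_k(h)\le1/15$.

Each sum therefore exceeds $e^{-2}$ with probability at most $e^2/15<1/2$. Some outcome has at least $N_0$ indices whose sums are at most $e^{-2}$. Keep $N_0$ of these. $\square$

### A.2 From information to regret

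**Lemma 3.** *Let $x_1,\dots,x_N$ be shown cyclically for $T\ge N$ rounds. Suppose that accepting any $x_j$ has regret at least $g_0$ under $\theta_0$, and rejecting $x_i$ has regret at least $g_1\in(0,g_0]$ under $\theta_i$. Suppose also that*

$$\sum_{i=1}^N\mathrm{kl}(x_j^\top\theta_0,x_j^\top\theta_i)\le J\quad\text{for every }j.$$

*Then every learner has expected regret at least*

$$\frac{g_0N}{2J}\log\left(1+\frac{g_1JT}{16g_0N^2}\right)$$

*under one of $\theta_0,\dots,\theta_N$.*

*Proof.* Let $R$ be the largest of these expected regrets, and let $\mathbb P_i$ be the law of the interaction under $\theta_i$. Each context appears at least $T/(2N)$ times. Let $\mathcal E_i$ be the event that at least half the appearances of $x_i$ are accepted. By Markov's inequality, $\mathbb P_0(\mathcal E_i)$ and $\mathbb P_i(\mathcal E_i^c)$ are each at most $4NR/(g_1T)$.

The Bretagnolle–Huber inequality states that their sum is at least $\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_i)}$. Hence $R>0$ and

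$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\log\frac{g_1T}{16NR}.$$

Let $n_j$ be the expected number of acceptances of $x_j$ under $\theta_0$. The chain rule gives

$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\sum_jn_j\sum_i\mathrm{kl}(x_j^\top\theta_0,x_j^\top\theta_i)\le\frac{JR}{g_0}.$$

Set $y=JR/(g_0N)$ and $X=g_1JT/(16g_0N^2)$. The two displays give $ye^y\ge X$. Since $ye^y\le e^{2y}-1$, we obtain $y\ge\frac12\log(1+X)$. $\square$

### A.3 Proof of Theorem 1

For $0<\gamma\le1$, the Lipschitz property of $\log\dot\sigma$ gives

$$|\sigma(b\pm\gamma)-\alpha|\ge\nu(1-e^{-\gamma})\ge\nu\gamma/2. \tag{6}$$

**The instances.** Set

$$h=\min\{C+b,\ (S+b+1)/2\},\qquad L=h-b-1 .$$

Then $2\le h\le\min\{2C,S\}$, $1\le L\le C-1$ and $L+h\le S$. Let $k=\lceil2h^3\rceil$ in case (a), and $k=\min\{d-1,\lceil S^2\rceil\}$ in case (b). In both cases, $k\le d-1$.

Place a copy of the code of Lemma 2 in each of $\lfloor(d-1)/k\rfloor\ge d/(4k)$ orthogonal blocks of $\mathbb R^{d-1}$. This gives at least $d\Lambda_k(h)/(480k)$ vectors. By Lemma 1:

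- In case (a), $k=O(C^3)$ and $\Lambda_k(h)\ge e^{h-1/2}\ge e^{-1/2}\Pi/c_1$.
- In case (b), $k=O(S^2)$ and $\Lambda_k(h)\ge e^{-1/2}\Lambda_{d-1}(h)\ge e^{-3/2}\Lambda/S$. The first of these inequalities is trivial if $k=d-1$, and follows from $k\ge h^2$ otherwise.

For small enough $c$, there are thus at least $N$ vectors. Keep any $N$ of them and apply (1).

**Assumption 1 holds.** We have $x_i^\top\theta_i=b+1$. Under $\theta_0$, and between different blocks, the logit is $-L\le b-1$. For $i\ne j$ in one block, (5) gives

$$x_j^\top\theta_i=b+1-h(1-u_i^\top u_j)\le b-1 .$$

The margin follows from (6). In case (a), all logits lie in $[-L-1,b+1]\subseteq[-C,C]$. In case (b), the logit bound follows from the norm bound.

**Information.** Different blocks contribute zero divergence. Within a block, $z'=x_j^\top\theta_i\ge-L-h$, so $\mathrm{kl}(-L,z')\le e^{z'}+he^{-L}$. By (5) and $N_0\le e^h$,

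$$\sum_i\mathrm{kl}(-L,x_j^\top\theta_i)\le e^{b+1}(1+e^{-2}+h)\le6he^b=:J. \tag{7}$$

**Costs.** Since $-L\le\min\{b,0\}-1$, we have $\sigma(-L)\le\frac{2}{1+e}\alpha\le\frac23\alpha$. So we may take $g_0=c_0/3$. By (6), we may take $g_1=(1-\alpha)c_0/3$.

Now use $c_0e^{-b}=c_1$ and $(1-\alpha)e^b=\alpha$. Lemma 3 gives regret at least

$$\frac{c_1N}{36h}\log\left(1+\frac{3\alpha T}{4N^2}\right)\ge\frac{c_1N}{96C}\log\left(1+\frac{\alpha T}{N^2}\right).$$

**The margin term.** Let $\gamma=2\Delta/\nu\le1$. Apply (1) with $L=\gamma-b$, $h=2\gamma$, and the standard basis of $\mathbb R^{d-1}$. The parameter norms are at most $|b|+3$. The logit is $b+\gamma$ when $i=j$ and $b-\gamma$ otherwise, so Assumption 1 holds by (6).

Lemma 3 applies with $N=d-1$, $g_0=g_1=(c_0+c_1)\Delta$ and $J=24\Delta^2/\nu$, because $\mathrm{kl}(b-\gamma,b+\gamma)\le2e\nu\gamma^2\le J$. This gives the second bound. $\square$

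## B Overlap Analysis

This appendix proves Theorem 2. Fix a sequence as in (2). We use the following form of Markov's inequality, for $U,q\ge0$:

$$Z\le U\ \text{ and }\ \mathbb EZ\ge-q\quad\Longrightarrow\quad\mathbb P(Z\ge-q-1)\ge\frac1{U+q+1}. \tag{8}$$

### B.1 The dimension-free bound

Let $q=(S-b)/2\in[0,S]$. Define $x(t)=x_{\lceil mt\rceil}$ and $\theta(t)=\theta_{\lceil mt\rceil}$ on $(0,1]$, and extend both with period one. Let $t$ be uniform on $(0,1]$, and let $\tau$ be an independent exponential variable with mean $\varepsilon=1/(6S)$.

Put $\bar x(t)=\mathbb E_\tau\,x(t-\tau)$. This averaging multiplies the $k$-th Fourier coefficient by $g_k=1/(1+2\pi\mathrm ik\varepsilon)$. Since $|2g_k-1|=1$ for every $k$, Parseval's identity gives

$$\|2\bar x-x\|_{L^2}=\|x\|_{L^2}\le1 .$$

By Cauchy–Schwarz, $Z=x(t-\tau)^\top\theta(t)$ therefore satisfies

$$\mathbb EZ=\frac12\int_0^1x^\top\theta+\frac12\int_0^1(2\bar x-x)^\top\theta\ \ge\ \frac{b-S}{2}=-q .$$

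As $Z\le S$, (8) gives $\mathbb P(Z\ge-q-1)\ge1/(3S)$. Also $\mathbb P(\tau\ge t)\le\mathbb E\tau=1/(6S)$.

On $\{\tau<t\}$, the pair $(t,t-\tau)$ has density at most $6S$ and corresponds to indices $j\le i$. Each index pair occupies area at most $1/m^2$. Hence at least $m^2/(36S^2)$ pairs $j\le i$ have $x_j^\top\theta_i\ge-q-1$. Each of them contributes at least $\sigma(-q-1)\ge e^{-q}/4$ to (2). $\square$

### B.2 The bound in dimension $d$

**Change of variables.** Let $\bar h=(S+b)/2$ and

$$v_i=\tfrac12\big(\sqrt S\,x_i+\theta_i/\sqrt S\big),\qquad w_i=\tfrac12\big(\sqrt S\,x_i-\theta_i/\sqrt S\big).$$

Then $\|v_i\|^2\le\bar h$ and $\|v_i\|^2-\|w_i\|^2=b$. Expanding $x_j^\top\theta_i=(v_j+w_j)^\top(v_i-w_i)$ gives

$$x_j^\top\theta_i=b+\log K_{ij}+Y_{ij}, \tag{9}$$

where

$$K_{ij}=e^{-\|v_i-v_j\|^2/2},\qquad Y_{ij}=\tfrac12\|w_i-w_j\|^2+w_j^\top v_i-v_j^\top w_i .$$

By (9), $Y_{ij}\le S-b+2\bar h=2S$.

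**Total kernel mass.** We claim that

$$\mathcal Z:=\sum_{i,j}K_{ij}\ge m^2/\Lambda. \tag{10}$$

Append the coordinate $(\bar h-\|v_i\|^2)^{1/2}$ to each $v_i$. This places the points on the sphere of radius $\sqrt{\bar h}$ in $\mathbb R^{d+1}$, and it does not increase any $K_{ij}$. Let $\mu$ be their empirical law and $\omega$ the uniform law on the sphere. The Gaussian kernel $K$ is positive semidefinite, and $\int K(v,\cdot)\,d\omega=1/\Lambda$ for every $v$ on the sphere. Thus

$$0\le\iint K\,d(\mu-\omega)\,d(\mu-\omega)=\iint K\,d\mu\,d\mu-1/\Lambda,$$

which proves (10). It remains to show that enough of this mass lies on pairs $j\le i$ where $Y_{ij}$ is not very negative.

**Localization.** Define $\phi_i(\zeta)=(2/\pi)^{d/4}e^{-\|\zeta-v_i\|^2}$ on $\mathbb R^d$, and let $f=\sum_i\phi_i$. Then $\int\phi_i\phi_j=K_{ij}$ and $\int f^2=\mathcal Z$.

Draw $\zeta$ with density $f^2/\mathcal Z$. Given $\zeta$, split $(0,1]$ into consecutive intervals of lengths $\phi_i(\zeta)/f(\zeta)$, in index order. Let $v(t),w(t)$ equal $v_i,w_i$ on the $i$-th interval, and extend them with period one. Put $\bar v=\int_0^1v$ and $V=\int_0^1\|v-\bar v\|^2$.

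To bound $\mathbb EV$, draw $I,I'$ independently given $\zeta$, with probabilities equal to the interval lengths. The triple $(I,I',\zeta)$ has density $\phi_I(\zeta)\phi_{I'}(\zeta)/\mathcal Z$. So, given $I$ and $I'$, the vector $\zeta$ is Gaussian with mean $(v_I+v_{I'})/2$ and variance $1/4$ in each coordinate. Therefore

$$0\le\mathbb E\|\bar v-\zeta\|^2=\mathbb E(v_I-\zeta)^\top(v_{I'}-\zeta)=\frac d4-\frac14\mathbb E\|v_I-v_{I'}\|^2=\frac d4-\frac{\mathbb EV}2 .$$

Since also $V\le\bar h\le S$, we obtain $\mathbb EV\le D/2$.

**A random lag.** Fix $p\in(0,1]$. Independently of $\zeta$ and of each other, let $t$ be uniform on $(0,1]$ and let $\tau$ be Gamma with shape $p$ and scale $\varepsilon=1/(20S)$. Let $i$ and $j$ be the indices at times $t$ and $t-\tau$, and put $Y=Y_{ij}$.

The Fourier multiplier of this lag is $g_k=(1+2\pi\mathrm ik\varepsilon)^{-p}$. Parseval's identity and completing the square give

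$$\mathbb E[Y\mid\zeta]\ge\sum_{k\ne0}\Big[(1-\operatorname{Re}g_k)\|\hat w_k\|^2-2|\operatorname{Im}g_k|\,\|\hat w_k\|\|\hat v_k\|\Big]\ge-\sum_{k\ne0}\frac{(\operatorname{Im}g_k)^2}{1-\operatorname{Re}g_k}\|\hat v_k\|^2 .$$

Let $\varphi=\arctan(2\pi|k|\varepsilon)$. Then $|g_k|=\cos^p\varphi$ and $|\operatorname{Im}g_k|\le|g_k|\,p\varphi$. Moreover,

$$1-\operatorname{Re}g_k\ge1-|g_k|\ge|g_k|\log(1/|g_k|)\ge|g_k|\,p\varphi^2/2 .$$

Each ratio is thus at most $2p$. Since $\sum_{k\ne0}\|\hat v_k\|^2=V$, we get $\mathbb EY\ge-pD$. By (8),

$$\mathbb P(Y\ge-pD-1)\ge\frac1{5S}.$$

**Counting ordered pairs.** Let $\eta=(40S)^{-1/p}$. We have

$$\mathbb P(\tau\ge t)\le\mathbb E\tau\le\frac1{20S},\qquad \mathbb P(\tau<\varepsilon\eta)\le\frac{\eta^p}{\Gamma(p+1)}\le\frac1{20S}.$$

On $\{\varepsilon\eta\le\tau<t\}$, we have $j\le i$, and the density of $(t,t-\tau)$ is at most $\eta^{p-1}/\varepsilon=\frac12(40S)^{1/p}$.

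Call a pair $j\le i$ *good* if $Y_{ij}\ge-pD-1$. Given $\zeta$, the pair occupies area at most $\phi_i\phi_j/f^2$, whose expectation is $K_{ij}/\mathcal Z$. Hence

$$\frac1{10S}\le\frac12(40S)^{1/p}\sum_{\text{good}}\frac{K_{ij}}{\mathcal Z}.$$

By (9) and the Lipschitz property of $\log\sigma$, a good pair satisfies $\sigma(x_j^\top\theta_i)\ge\sigma(b)K_{ij}e^{-pD-1}$. Together with (10), this gives

$$M_b\le14S\,(40S)^{1/p}e^{pD}\Lambda/\sigma(b).$$

Take $p=\min\{1,\sqrt{\log(40S)/D}\}$. Then $pD+\log(40S)/p\le2\sqrt{D\log(40S)}+\log(40S)$, which proves the second bound. $\square$

## C LogLR-AT Regret Analysis

In this appendix, indices count recorded rounds and $z_j=x_j^\top\theta^\star$. Lemmas 4–6 do not use the margin. They hold for any rule that decides whether to record a round before its label is drawn.

### C.1 Confidence sets

The Bhattacharyya distance between Bernoulli laws with logits $z$ and $z'$ is

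$$B(z,z')=\tfrac12A(z)+\tfrac12A(z')-A\big(\tfrac{z+z'}2\big).$$

It satisfies

$$\dot\sigma(z)\min\{1,(z'-z)^2\}\le22B(z,z'),\qquad \sigma(z')\le2\sigma(z)+4B(z,z'). \tag{11}$$

For the first inequality, $A''\ge\dot\sigma(z)/e$ within distance one of $z$. So $B\ge\dot\sigma(z)(z'-z)^2/(8e)$ there, and $B$ increases as $z'$ moves away from $z$. The second follows from $B\ge1-e^{-B}\ge\frac12(\sqrt{\sigma(z')}-\sqrt{\sigma(z)})^2$.

The next lemma is the standard likelihood-ratio argument [Zhang, 2006].

**Lemma 4.** *With probability at least $1-1/T$, for every $n$ we have $\theta^\star\in\Theta_n$ and*

$$\sum_{j\le n}B(z_j,x_j^\top\theta)\le2\beta_n\quad\text{for all }\theta\in\Theta_n .$$

*Proof.* Define

$$\Psi_n(\theta)=\sum_{j\le n}B(z_j,x_j^\top\theta)-\tfrac12\big(\mathcal L_n(\theta)-\mathcal L_n(\theta^\star)\big).$$

The square root of a one-step likelihood ratio has conditional mean $e^{-B}$. So, for fixed $\theta$, the process $e^{\Psi}$ is a nonnegative martingale over rounds, with mean one.

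The $j$-th term of $\Psi_n$ has derivative $\frac12\big(y_j-\sigma(\frac{z_j+z'}2)\big)$ in $z'=x_j^\top\theta$. Hence $\Psi_n$ is $(n/2)$-Lipschitz in $\theta$.

For each $n\ge1$, take a $(2/n)$-net of the parameter ball with at most $(1+Sn)^d$ points. Apply Ville's inequality to each point with failure probability $1/[Tn(n+1)(1+Sn)^d]$. With probability at least $1-1/T$, we then have $\Psi_n(\theta)\le\beta_n$ for all $n$ and all $\|\theta\|\le S$.

Since $B\ge0$, this gives $\mathcal L_n(\theta^\star)\le\mathcal L_n(\theta)+2\beta_n$ for all such $\theta$, so $\theta^\star\in\Theta_n$. For $\theta\in\Theta_n$, we have $\mathcal L_n(\theta)-\mathcal L_n(\theta^\star)\le2\beta_n$, which gives the stated bound. $\square$

### C.2 Two counting lemmas

Work on the event of Lemma 4. Let $n$ be the final number of recorded rounds, and put

$$\beta=\beta_n,\qquad W=d\beta\log\left(1+\frac{nS^2}{d\beta}\right).$$

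We use the elliptical potential lemma [Abbasi-Yadkori et al., 2011, Lemma 11]. It states that, for $\lambda>0$, vectors $\|s_i\|\le1$ and $H_i=\lambda I+\sum_{j<i}s_js_j^\top$,

$$\sum_{i\le n}\min\{1,\|s_i\|^2_{H_i^{-1}}\}\le2d\log\left(1+\frac n{d\lambda}\right). \tag{12}$$

**Lemma 5.** *There is a set $U\subseteq[n]$ with $\sum_{i\in U}\dot\sigma(z_i)\le360C^2W$ and the following property. For any choice of $\theta_i\in\Theta_{i-1}$, we have $|x_i^\top\theta_i-z_i|\le1$ for all $i\notin U$, and*

$$\sum_{i\notin U}\dot\sigma(z_i)(x_i^\top\theta_i-z_i)^2\le96W .$$

*Proof.* Take $\lambda=\beta/S^2$ and $s_j=\sqrt{\dot\sigma(z_j)}\,x_j$. Lemma 4 and (11) give

$$\sum_{j<i}\dot\sigma(z_j)\min\{1,(x_j^\top\theta_i-z_j)^2\}\le44\beta. \tag{13}$$

Since $|x_j^\top\theta_i-z_j|\le2C$ for $j<i$,

$$\|\theta_i-\theta^\star\|_{H_i}^2\le4\beta+176C^2\beta\le Q:=180C^2\beta .$$

Let $U=\{i:Q\|x_i\|^2_{H_i^{-1}}>1\}$. For $i\in U$, we have $\dot\sigma(z_i)\le Q\min\{1,\|s_i\|^2_{H_i^{-1}}\}$, so (12) gives the first claim.

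If $j\notin U$ and $j\le i$, then $H_j\preceq H_i$ implies

$$|x_j^\top(\theta_i-\theta^\star)|\le\|x_j\|_{H_j^{-1}}\|\theta_i-\theta^\star\|_{H_i}\le1 .$$

This proves the second claim and removes the truncation in (13) for these $j$.

Let $H_i'$ be defined like $H_i$, using only indices outside $U$. Then $\|\theta_i-\theta^\star\|^2_{H_i'}\le48\beta$. For $i\notin U$, it follows that

$$\dot\sigma(z_i)(x_i^\top\theta_i-z_i)^2\le48\beta\min\{1,\|s_i\|^2_{(H_i')^{-1}}\}.$$

A second use of (12) finishes the proof. $\square$

**Lemma 6.** *Fix any $b\in[-S,S]$. At most $18M_b\beta$ indices $i$ have both $\sigma(z_i)\le1/(2M_b)$ and a witness $\theta_i\in\Theta_{i-1}$ with $x_i^\top\theta_i=b$.*

*Proof.* Suppose there are $m$ such indices, and apply (2) to this subsequence. The diagonal terms contribute at most $m$. For the other terms, use the second inequality in (11) and Lemma 4:

$$\frac{m^2}{M_b}\le m+\sum_{j<i}\big[2\sigma(z_j)+4B(z_j,x_j^\top\theta_i)\big]\le m+\frac{m^2}{2M_b}+8m\beta .$$

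Hence $m\le2M_b(1+8\beta)\le18M_b\beta$. $\square$

### C.3 Proof of Theorem 3

The failure event of Lemma 4 contributes at most $c_0+c_1\le\bar c/\Delta$ to the expected regret. Outside that event, unrecorded rounds have no regret. Regret arises only from recorded rounds with $z_i<b$, where it equals $(c_0+c_1)r_i$ with $r_i=\alpha-\sigma(z_i)\ge\Delta$.

Choose a witness with $x_i^\top\theta_i=b$ for every recorded round, and let $U$ be the set from Lemma 5.

**Regret for $i\notin U$.** By (4),

$$r_i\le\frac{r_i^2}{\Delta}\le\frac{e^2\nu}{\Delta}\,\dot\sigma(z_i)(b-z_i)^2 .$$

By Lemma 5, these rounds contribute $O(\bar cW/\Delta)$.

**Regret for $i\in U$.** By (3), the regret of round $i$ is at most $c_0\dot\sigma(z_i)/\sigma(z_i)\le c_0$. We bound the total in two ways.

First, $1/\sigma(z_i)\le2e^C$, so Lemma 5 bounds it by $720c_0e^CC^2W$.

Second, the rounds with $\sigma(z_i)>1/(2M_b)$ contribute at most $720c_0M_bC^2W$ by Lemma 5. The remaining rounds contribute at most $18c_0M_b\beta$ by Lemma 6.

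Altogether, the regret is

$$O\left(\Big(\frac{\bar c}{\Delta}+C^2c_0\min\{e^C,M_b\}\Big)(W+\beta)\right). \tag{14}$$

**The size of $W$ and $\beta$.** Every recorded round has $|b-z_i|\ge4\Delta$ and $\dot\sigma(z_i)\ge e^{-C}/4$. Also $\Delta\le1/8$. Adding the two sums in Lemma 5 therefore gives $4n\Delta^2e^{-C}\le400C^2W$.

With $y=nS^2/(d\beta)$, this reads

$$y\le100C^2S^2e^C\Delta^{-2}\log(1+y).$$

Since $\log(1+y)\le\sqrt y$, we get $\log(1+y)=O(G)$, and so $W=O(d\beta G)$.

Finally, $n\le d\beta y$, so the definition of $\beta_n$ gives

$$\beta\le\log T+O\big(d(G+\log d+\log\beta)\big).$$

The inequality $s\log\beta\le\beta/2+s\log(2s)$, valid for $s>0$, now yields $\beta=O(\log T+dG+d\log d)$. Substituting into (14) proves the theorem. $\square$

### C.4 Proofs of the corollaries

**Corollary 1.** For the lower bounds, take the largest permitted $N$ in Theorem 1, let $T\to\infty$, and average its two bounds.

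For the upper bounds, combine Theorems 2 and 3, using $c_0e^{-b/2}=\sqrt{c_0c_1}$ and $c_0/\sigma(b)=c_0+c_1$. If $e^{(S-b)/2}<e^C$, then $S\le3C$. Hence $c_0\min\{e^C,M_b\}=O(C^2\Pi)$ in all cases. $\square$

**Corollary 2.** The first coordinate of a uniform unit vector in $\mathbb R^{d+1}$ has density proportional to $(1-r^2)^{(d-2)/2}$, with a normalizing factor of order $\sqrt d$.

For fixed $d$, Laplace's method at $r=1$ shows that $\Lambda/S^{d/2}$ tends to a positive constant. Part (a) then follows from Corollary 1.

For finite $\rho$, Laplace's method gives $(\log\Lambda)/S\to E(\rho)$. For $\rho=\infty$, the same limit follows from Lemma 1. Theorem 1(b), with the largest permitted $N\le\sqrt{\alpha T}$, gives the lower bound in part (b). Theorems 2 and 3 give the upper bound $E(\rho)$.

The upper bound $\xi/2$ follows from two earlier results. With probability $1-\delta$, LogCB-AT has regret $O\big(\sqrt{T(\mathrm{Reg}_{\mathrm{KL}}(T)+\log(2/\delta))}\big)$, where $\mathrm{Reg}_{\mathrm{KL}}$ is the log-loss regret of its oracle [Anonymous, 2026, Theorem 3]. Exponential weights over the parameter ball achieves $\mathrm{Reg}_{\mathrm{KL}}(T)=O(d\log(ST))$ [Foster et al., 2018]. Take $\delta=1/T$. $\square$

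## D Logistic Bandit Regret Analysis

**Proof of Theorem 4(a).** Work on the event of Lemma 4. Here $n=T$, so $\beta=O(d\log(ST))$ and $W=O(d^2\log^2(ST))$.

By optimism and convexity, every value in $[z_t,z_t^\star]$ equals $x_t^\top\theta$ for some $\theta\in\Theta_{t-1}$. Apply Lemma 5 with parameters satisfying $x_t^\top\theta_t=z_t^\star$.

By (4) and Cauchy–Schwarz, the rounds outside $U$ contribute at most $e\sqrt{96W\sum_t\dot\sigma(z_t^\star)}$. By (4), the rounds in $U$ with $z_t^\star-z_t\le1$ contribute at most $e\sum_{t\in U}\dot\sigma(z_t)=O(S^2W)$.

Assign each remaining round the integer level $b=\lfloor z_t^\star\rfloor\in[z_t,z_t^\star]$. The round has a witness at this level. By (3), its regret is at most $e\,\sigma(b)\dot\sigma(z_t)/\sigma(z_t)\le e\,\sigma(b)$. Theorem 2 gives

$$\sigma(b)M_b\le144S^2e^{(S-|b|)/2}.$$

By Lemma 5, the rounds with $\sigma(z_t)>1/(2M_b)$ therefore contribute $O(S^4e^{S/2}W)$ in total. By Lemma 6, the others contribute at most

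$$18e\beta\sum_b\sigma(b)M_b=O(S^2e^{S/2}\beta).$$

Adding these four contributions proves the bound. $\square$

**Proof of Theorem 4(b).** Use one block of the construction in Appendix A.3, case (b), with $b=0$. Then $h=(S+1)/2$ and $k=\lceil S^2\rceil$, so there are $N\ge e^{S/2}/120$ arms. By (7), we may take $J=6S$. The assumption on $T$ gives $JT/N\le1/2$ and $N\ge4$.

Let $T_i$ count the plays of $x_i$. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le JT$. By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_i\mathbb E_iT_i\le\frac TN+T\sqrt{\frac{JT}{2N}}\le\frac{3T}4 .$$

Under $\theta_i$, every arm other than $x_i$ has regret at least $\sigma(1)-\sigma(-1)>4/9$. Some $\theta_i$ therefore has expected regret at least $T/9$. $\square$

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

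M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.

Anonymous. Efficient algorithms for contextual apple tasting with log-loss. Manuscript, 2026.

A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, and C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026.

K. Balagopalan, H. Qin, K.-S. Jun, and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.

G. Bartók and C. Szepesvári. Partial monitoring with side information. ALT, 2012.

R. Bhatia, M.-D. Choi, and C. Davis. Comparing a matrix to its off-diagonal part. Operator Theory: Advances and Applications, 40, 1989.

S. Dong, T. Ma, and B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.

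D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. COLT, 2018.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT, 2021.

D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. Information and Computation, 161(2), 2000.

K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.

J. Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Mathematical Journal, 29, 1962.

T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Annals of Statistics, 34(5), 2006.
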